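# A Short Proof of a Corrected Convergence Theorem for EF21+L-BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the convergence theorem of Wu, Kamzolov and Takáč for EF21+L-BFGS, a Quasi-Newton method with error feedback. The theorem cannot be proved as printed, because it is false. On a strongly convex quadratic with two clients and Top-1 compression, the method diverges at a stepsize that the theorem allows.

We give a short, self-contained proof of a corrected theorem with the same $\mathcal O(1/T)$ rate. The proof treats the whole run as one inexact gradient step and needs no Lyapunov function or auxiliary lemma. The statement changes in two places, and examples show that neither change can be omitted. The same inequalities give linear convergence under the Polyak–Łojasiewicz (PL) condition.

## 1. INTRODUCTION

In federated learning, clients often compress their messages to save communication. The **EF21** mechanism [10] keeps gradient descent convergent under biased compression. Wu, Kamzolov and Takáč [12] combine it with L-BFGS [7] and state that the guarantees of EF21 carry over. This note corrects those guarantees and proves them by a more direct route.

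### 1.1. Background

With $M$ clients holding local losses $f_i$, the problem is

$$\min_{x\in\mathbb R^d}\ f(x):=\tfrac1M\textstyle\sum_{i=1}^M f_i(x).\tag{1}$$

Let $L_i>0$ and $L>0$ be Lipschitz constants of $\nabla f_i$ and $\nabla f$. Write $\tilde L^2=\frac1M\sum_iL_i^2$ and $f^{\inf}=\inf f$.

### 1.2. Motivation

The analysis in [12] follows [10]. It joins a descent inequality and an error recursion in a Lyapunov function, then invokes a lemma on quadratic inequalities. Just after its equation (13), it uses $\|a+b\|^2\le\|a\|^2+\|b\|^2$ for two vectors that need not be orthogonal. The discarded term is the interaction between compression and preconditioning, and it can cause divergence.

This note makes three contributions:

- We prove the corrected $\mathcal O(1/T)$ theorem from three inequalities, and obtain the PL rate from the same estimates.
- We recover the printed $\mathcal O(1/T)$ theorem exactly when there is no compression or no preconditioning. In both cases the discarded term vanishes.
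- We justify every change to the printed statements by an explicit run of EF21+L-BFGS with a Top-$k$ compressor.

## 2. A direct analysis of EF21 with L-BFGS

### 2.1. Compressors

For some $\delta\in(0,1]$, each call to the compressor satisfies, conditionally on the past,

$$\mathbb E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2.\tag{2}$$

Top-$k$ keeps the $k$ entries of largest magnitude and has $\delta=k/d$. As in [12], define

$$1-\theta=(1-\delta)(1+r),\qquad \beta=(1-\delta)(1+1/r),$$

for any $r>0$ that makes $\theta>0$. The usual choice is $\theta=1-\sqrt{1-\delta}$ and $\beta=(1-\delta)/\theta$. We put $\kappa=\tilde L\sqrt{\beta/\theta}$.

### 2.2. Review of EF21+L-BFGS

Starting from $g_i^0=\mathcal C(\nabla f_i(x^0))$, and with $g^t=\frac1M\sum_ig_i^t$, the method iterates

$$p^t=H^tg^t,\qquad x^{t+1}=x^t-\alpha p^t,\qquad g_i^{t+1}=g_i^t+\mathcal C\big(\nabla f_i(x^{t+1})-g_i^t\big).\tag{3}$$

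Among the last $m$ pairs $s^k=x^{k+1}-x^k$, $y^k=g^{k+1}-g^k$, the server accepts those with

$$s^\top y\ge\epsilon\|s\|^2>0.\tag{4}$$

To form $H^t$, it starts from $\frac{s^\top y}{\|y\|^2}I$ for the newest accepted pair. It then applies the following update for each accepted pair, oldest first:

$$H\mapsto V^\top HV+\frac{ss^\top}{s^\top y},\qquad V=I-\frac{ys^\top}{s^\top y}.$$

If there is no accepted pair, as at $t=0$, then $H^t=I$.

Given bounds $\mu_1I\preceq H^t\preceq\mu_2I$, set

$$\rho=\max\Big\{1-\frac1{\mu_2},\ \frac1{\mu_1}-1\Big\},\qquad \tilde\mu=\rho^2,\qquad G^t=\frac1M\sum_i\|g_i^t-\nabla f_i(x^t)\|^2.$$

Theorem 4 of [12] has content only for $\tilde\mu<1$. It asserts that

$$0<\alpha\le\Big(\frac{L}{1-\tilde\mu}+\frac{\kappa}{\sqrt{1-\tilde\mu}}\Big)^{-1}\tag{5}$$

implies the following bound with $K=1$:

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2(f(x^0)-f^{\inf})}{\alpha T}+K\,\frac{\mathbb E[G^0]}{\theta T}.\tag{6}$$

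### 2.3. Specification of our argument

A step $x-\alpha p$ lowers $f$ by at least $\frac\alpha2\|\nabla f(x)\|^2$ whenever the relative error $\|\nabla f(x)-p\|/\|p\|$ is at most $\sqrt{1-\alpha L}$. We apply this principle once, to the whole sequence of directions.

Suppose that $G^0=0$. Over the run, compression contributes relative error at most $\alpha\kappa$, and preconditioning contributes at most $\rho$. The two errors add, so it suffices that

$$\alpha L+(\rho+\alpha\kappa)^2\le1.\tag{7}$$

This is condition (11) of [12] with the missing term $2\rho\alpha\kappa$ restored. It holds whenever

$$0<\alpha\le\Big(\frac{L}{1-\tilde\mu}+\frac{\kappa}{1-\sqrt{\tilde\mu}}\Big)^{-1},\tag{8}$$

which differs from (5) only in the position of a square root. A nonzero $G^0$ costs one use of Cauchy–Schwarz, which produces the factor $K$. The statements are in Section B and their proofs in Section D.

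## 3. Examples

The following runs are computed by hand in Section C.

### 3.1. Effect of the stepsize

For a quadratic in $\mathbb R^2$, condition (5) allows $\alpha=3$, yet $x^{t+1}=-2x^t$ for all $t\ge1$. This refutes both Theorem 4 and Theorem 6 of [12]. It also shows that the right side of (8) cannot be multiplied by 16.

### 3.2. Effect of the initial error

Even under (8), the bound (6) can fail with $K=1$. A run started at a minimizer forces $K$ to be of order $1/(1-\rho)$, which is the order our theorem gives for that run.

## 4. CONCLUSIONS

In a norm taken over the whole run, the errors from compression and from preconditioning combine by the triangle inequality. This gives a short proof of the $\mathcal O(1/T)$ rate of EF21+L-BFGS. The rates announced in [12] survive, but the printed constants do not. We have not determined the best absolute constants in (6) and (8).

## Appendix A. Related Work

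### A.1. Error Feedback in Federated Learning

The closest correct result that we know is that of [10], which treats $H^t=I$. The one-step estimates (9) and (11) below appear there, and we rederive both. Splitting $\nabla f(x^t)-p^t$ at $g^t$ is the idea of [12].

The other tools are also known. Summing the descent inequality and the estimator errors separately is familiar from SARAH [9]. Measuring error relative to the computed gradient appears in [4]. Comparing norms of whole sequences is the small-gain viewpoint used in [8]. Our contribution is to combine these tools for (3), together with the corrected statements and the examples.

Tight rates for unpreconditioned EF21 on strongly convex losses are given in [2]. Earlier Top-1 divergence examples concern gradient descent without error feedback [3] and EF21 on nonsmooth losses [5].

### A.2. Quasi-Newton/L-BFGS Method

The cautious test (4) goes back to [6]. Lemma 3 of [12] takes eigenvalue bounds under this test from [1]. There, $y$ is an exact gradient difference or a Hessian-vector product, so $\|y\|\le L\|s\|$.

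Compressed differences need not satisfy this inequality. Section C.4 shows that (4) alone gives no $\mu_1$ independent of the stepsize. We therefore state the eigenvalue bounds as an assumption, which is needed even to write down (5). Lemma 3 below enforces it by a standard argument in the style of [7, 11].

## Appendix B. Theory

**Assumption 1** *Each $\nabla f_i$ is $L_i$-Lipschitz, $\nabla f$ is $L$-Lipschitz, and $f^{\inf}>-\infty$.*

**Assumption 2** *Each $H^t$ is symmetric, is determined by the history up to round $t$, and satisfies $\mu_1I\preceq H^t\preceq\mu_2I$ for constants $0<\mu_1\le\mu_2$.*

The theorems use nothing else about $H^t$ and require no second derivatives. One extra test at the server guarantees Assumption 2.

**Lemma 3** *Suppose that accepted pairs must satisfy both (4) and $\|y\|^2\le\Lambda s^\top y$, for a fixed $\Lambda>0$. Then Assumption 2 holds with*

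$$\mu_1=\min\Big\{1,\frac1{(m+1)\Lambda}\Big\},\qquad \mu_2=\max\Big\{1,\frac{m+1}{\epsilon}\big(1+\sqrt{\Lambda/\epsilon}\big)^{2m}\Big\}.$$

For $\alpha>0$ satisfying (7), define

$$\sigma=\sqrt{1-\alpha L},\qquad \tau=\sigma-\rho\ \ge\ \alpha\kappa,\qquad K=\sigma/\tau.$$

If $\tau=0$, then $\kappa=0$, so there is no compression and every $G^t=0$. In that case we set $K=1$.

**Theorem 4** *Let Assumptions 1 and 2 hold, and let $\alpha>0$ satisfy (7). Then, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2(f(x^0)-f^{\inf})}{\alpha T}+K\,\frac{\mathbb E[G^0]}{\theta T}.$$

*If $\tilde\mu<1$, every stepsize in (8) satisfies (7).*

If $\tilde\mu=0$ or $\delta=1$, then (8) equals (5) and $K\,\mathbb E[G^0]=\mathbb E[G^0]$, so the printed theorem is recovered exactly. More generally, $\alpha L\le1-\rho$ gives $\sigma\ge\sqrt\rho$, and hence $K\le1/(1-\sqrt\rho)\le2/(1-\rho)$.

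Adding the PL condition makes the rate linear.

**Assumption 5** *For some $\mu>0$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^{\inf})$.*

**Theorem 6** *Let Assumptions 1, 2 and 5 hold, and suppose that*

$$\alpha L+(\rho+\sqrt2\,\alpha\kappa)^2\le1,\qquad 0<\alpha\le\frac\theta{2\mu}.$$

*Then $\Psi^t=f(x^t)-f^{\inf}+\frac{K\alpha}{\theta}G^t$ satisfies $\mathbb E[\Psi^T]\le(1-\alpha\mu)^T\,\mathbb E[\Psi^0]$ for every $T\ge0$.*

The factor $\sqrt2$ appears in [10] but is missing from [12]. Section C.3 shows that it cannot be reduced.

Both theorems extend to arbitrary $0<\mu_1\le\mu_2$. Replacing $(\alpha,H^t)$ by $(h\alpha,H^t/h)$ leaves the iterates unchanged. The choice $h=2\mu_1\mu_2/(\mu_1+\mu_2)$ turns $\rho$ into $(\mu_2-\mu_1)/(\mu_2+\mu_1)<1$. Thus, with the test of Lemma 3, both rates hold for all sufficiently small stepsizes.

## Appendix C. Detailed Examples

We use one fact about L-BFGS. If all accepted pairs lie on one line through the origin and the newest has $y=bs$, then $H^t=b^{-1}I$. On that line, this is the secant equation $H^ty=s$. On its orthogonal complement, the updates leave the initial matrix $b^{-1}I$ unchanged.

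Below, $\mathbf 1$ is the all-ones vector and $e_1$ is the first coordinate vector.

### C.1. Divergence under the printed stepsize

Take $M=d=2$, Top-1, any $m\ge1$, $0<\lambda\le\frac1{12}$ and $0<\epsilon\le2\lambda$. Let

$$f_1(x)=\lambda\big(2x_1^2-(x_2-1)^2\big),\qquad f_2(x)=\lambda\big(2x_2^2-(x_1-1)^2\big).$$

Then $f(x)=\frac\lambda2\|x+\mathbf 1\|^2-2\lambda$, so $L=\mu=\lambda$ and $\tilde L=4\lambda$. Run (3) from $x^0=\mathbf 1$ with $\alpha=3$. We claim that

$$x^t=z_t\mathbf 1,\qquad g_1^t=(4\lambda z_t,0),\qquad g_2^t=(0,4\lambda z_t),$$

where $z_0=1$ and $z_t=(-2)^{t-1}(1-6\lambda)$ for $t\ge1$.

The claim holds at $t=0$. Suppose it holds up to $t$. Then $g^k=2\lambda x^k$ for $k\le t$, so every stored pair has $y=2\lambda s$ and is accepted. For $t=0$, we have $H^0=I$ and $z_1=1-6\lambda$. For $t\ge1$, we have $H^t=(2\lambda)^{-1}I$ and $x^{t+1}=-2x^t$.

Client 1 now compresses

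$$\lambda\big(4(z_{t+1}-z_t),\ -2(z_{t+1}-1)\big).$$

For $t=0$, the first entry is twice the second in magnitude. For $t\ge1$, it is again larger, since $|z_t|\ge\frac12$ gives $12|z_t|>4|z_t|+2$. Top-1 therefore keeps the first entry. Client 2 is symmetric, and the claim follows.

Assumption 2 holds with $\mu_1=1$ and $\mu_2=1/(2\lambda)$. Thus $\rho=1-2\lambda$ and $1-\tilde\mu=4\lambda(1-\lambda)$, so (5) reads

$$\frac1\alpha\ \ge\ \frac1{4(1-\lambda)}+2\sqrt{\frac{\lambda\beta}{(1-\lambda)\theta}}.$$

For any admissible $\theta,\beta$, the right side tends to $\frac14$ as $\lambda\to0$. So for small $\lambda$, the stepsize $\alpha=3$ satisfies (5) and $\alpha\le\theta/(2\mu)$. These are all the stepsize conditions in Theorems 4 and 6 of [12]. Yet $\|\nabla f(x^t)\|$ and $f(x^t)$ grow exponentially.

For the usual $\theta,\beta$, we have $\sqrt{\beta/\theta}=1+\sqrt2$, and $\lambda=10^{-4}$ suffices. The right side of (8) is then greater than $0.196>3/16$.

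### C.2. The factor $K$ is needed

Take $M=d=3$, Top-1, $m=1$, $\epsilon=\frac32\lambda$ and $x^0=0$. Let

$$f_{1,2}(x)=\tfrac32\big(x_1-\tfrac\lambda2x_1^2\big)\pm(3x_2+2x_3),\qquad f_3(x)=3(\lambda x_1^2-x_1).$$

Then $f(x)=\frac\lambda2x_1^2$, $f(x^0)=f^{\inf}$, $L=\lambda$, $\tilde L\le4\lambda$ and $G^0=\frac{25}6$. Fix $0<\alpha\le(1+2\sqrt{\beta/\theta})^{-1}$ and let $\lambda\to0$.

The estimate of client 3 is always exact. Clients 1 and 2 send coordinates 2, 3 and 1, in that order, and are exact from $t=2$ on. Their last two coordinates cancel in the average. Hence $x^t=z_te_1$, $z_1=\alpha$, and

$$g^0=-e_1,\qquad g^1=(2\lambda\alpha-1)e_1,\qquad g^t=\lambda z_te_1\quad(t\ge2).$$

Writing $y^t=b_ts^t$, we obtain in turn:

- $b_0=2\lambda$, so the first pair is accepted and $\lambda z_2\to\alpha/2$.
- $b_1/\lambda\to(2+\alpha)/\alpha\ge3$, so the second pair is accepted and $z_3/z_2\to1-\alpha^2/(2+\alpha)\ge\frac23$.
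- $b_t=\lambda$ for $t\ge2$, so all later pairs are rejected and $z_{t+1}=(1-\alpha\lambda)z_t$ for $t\ge3$.

For small $\lambda$, we again have $\mu_1=1$, $\mu_2=1/(2\lambda)$ and $\rho=1-2\lambda$. Both (8) and $\alpha L\le1-\rho$ hold, and $\lambda z_3\ge\alpha/4$. Therefore

$$\sum_{t\ge3}\|\nabla f(x^t)\|^2\ge\frac{(\lambda z_3)^2}{2\alpha\lambda}\ge\frac{\alpha}{16(1-\rho)}.$$

The first term of (6) is zero, and $G^0/\theta$ does not depend on $\lambda$. So $K$ must be at least a constant multiple of $1/(1-\rho)$.

### C.3. The factor $\sqrt2$ is needed

Take $M=2$, Top-$(d-1)$, and the usual $\theta=1-d^{-1/2}$ and $\beta=1/(d\theta)$. Let $R$ be the reflection with $Re_1=\mathbf 1/\sqrt d$, and set

$$f_{1,2}(x)=\tfrac\lambda2\|x\|^2\pm\tfrac12(x-e_1)^\top R(x-e_1).$$

Here $L=\mu=\lambda$ and $\tilde L=1+\lambda$. Run one step from $x^0=e_1$. Since $H^0=I$, we have $\rho=0$ and $K=1$. Also $G^0=0$ and $x^1=(1-\alpha\lambda)e_1$.

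The clients compress $-\alpha\lambda(\lambda e_1\pm\mathbf 1/\sqrt d)$. For fixed $d$ and $\alpha$, as $\lambda\to0$, this gives $G^1=\alpha^2\lambda^2(1/d+O(\lambda))$ and

$$\Psi^1-(1-\alpha\mu)\Psi^0=\alpha\lambda^2\big(\theta\alpha^2\kappa^2-\tfrac12+O(\lambda)\big).$$

Since $\theta\to1$ as $d\to\infty$, Theorem 6 fails if $\sqrt2$ is replaced by any smaller positive constant.

### C.4. The cautious test alone

Use the losses of Section C.1, but start at $x^0=2\cdot\mathbf 1$. Then $s^0=-4\lambda\alpha\mathbf 1$, and client 1 compresses $\lambda(-16\lambda\alpha,\,-2(1-4\lambda\alpha))$. For small $\alpha$, Top-1 keeps the second entry, so $y^0=-\lambda(1-4\lambda\alpha)\mathbf 1$. This pair passes (4), and

$$H^1=\frac{4\alpha}{1-4\lambda\alpha}I\to0\qquad\text{as }\alpha\to0.$$

## Appendix D. Notations, Lemmas and Proofs

**Notation.** Write $v^t=\nabla f(x^t)$. For a sequence $u=(u^0,\dots,u^{T-1})$ of random vectors, define the norm

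$$|u|=\Big(\sum_{t<T}\mathbb E\|u^t\|^2\Big)^{1/2}.$$

By induction, $x^t$ and $g_i^t$ have finite second moments, so all expectations below are finite.

**Proof of Lemma 3** (not used in the proofs of the theorems). The two tests and Cauchy–Schwarz give

$$\frac1\Lambda\le\frac{s^\top y}{\|y\|^2}\le\frac{\|s\|^2}{s^\top y}\le\frac1\epsilon,\qquad \|V\|\le1+\sqrt{\Lambda/\epsilon}.$$

So the initial matrix lies between $I/\Lambda$ and $I/\epsilon$. Each update preserves positive definiteness and satisfies $\|H_+\|\le\|V\|^2\|H\|+1/\epsilon$. For $B=H^{-1}$, the update reads

$$B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}\preceq B+\Lambda I.$$

Iterate both bounds at most $m$ times, and include the case $H^t=I$. ■

**Proof of Theorem 4.**

*Descent.* Smoothness gives $\frac2\alpha(f(x^t)-f(x^{t+1}))\ge2\langle v^t,p^t\rangle-\alpha L\|p^t\|^2$. Equivalently,

$$\|v^t\|^2\le\tfrac2\alpha\big(f(x^t)-f(x^{t+1})\big)+\|v^t-p^t\|^2-\sigma^2\|p^t\|^2.\tag{9}$$

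Taking expectations and summing,

$$|v|^2\le\tfrac2\alpha\big(f(x^0)-f^{\inf}\big)+|v-p|^2-\sigma^2|p|^2.\tag{10}$$

*Compression.* The vector compressed by client $i$ has norm at most $\|\nabla f_i(x^t)-g_i^t\|+\alpha L_i\|p^t\|$. Apply (2) and $(a+b)^2\le(1+r)a^2+(1+1/r)b^2$, then average over $i$. Since $\beta\tilde L^2=\theta\kappa^2$,

$$\mathbb E[G^{t+1}]\le(1-\theta)\,\mathbb E[G^t]+\theta\alpha^2\kappa^2\,\mathbb E\|p^t\|^2.\tag{11}$$

Sum over $t<T$, rearrange, and drop $\mathbb E[G^T]\ge0$. Jensen's inequality gives $\|v^t-g^t\|^2\le G^t$, and (7) gives $\alpha\kappa\le\tau$. Hence

$$|v-g|^2\le\sum_{t<T}\mathbb E[G^t]\le\frac{\mathbb E[G^0]}\theta+\tau^2|p|^2.\tag{12}$$

*Adding the errors.* The eigenvalues of $(H^t)^{-1}-I$ lie in $[-\rho,\rho]$, so $\|g^t-p^t\|\le\rho\|p^t\|$. Recall that $\tau+\rho=\sigma$. The triangle inequality, Cauchy–Schwarz and (12) now give

$$|v-p|^2\le\big(|v-g|+\rho|p|\big)^2\le(\tau+\rho)\Big(\frac{|v-g|^2}\tau+\rho|p|^2\Big)\le K\,\frac{\mathbb E[G^0]}\theta+\sigma^2|p|^2.\tag{13}$$

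If $\tau=0$, then $v=g$ and $\rho=\sigma$, so the final bound is immediate. Substitute (13) into (10). The terms in $|p|^2$ cancel, and dividing by $T$ proves (6).

Finally, (7) defines a convex set of points $(\alpha L,\alpha\kappa)$. For $\rho<1$, this set contains $(0,0)$, $(1-\rho^2,0)$ and $(0,1-\rho)$. Condition (8) places $(\alpha L,\alpha\kappa)$ in the triangle with these vertices, so it implies (7). ■

**Proof of Theorem 6.** Put $\Delta^t=f(x^t)-f^{\inf}$ and $\omega=1-\alpha\mu\ge0$. The first two steps of (13), applied at a single $t$, give

$$\|v^t-p^t\|^2-\sigma^2\|p^t\|^2\le K\big(G^t-\tau^2\|p^t\|^2\big).$$

Insert this and $\|v^t\|^2\ge2\mu\Delta^t$ into (9):

$$\mathbb E[\Delta^{t+1}-\omega\Delta^t]\le\tfrac{K\alpha}2\,\mathbb E\big[G^t-\tau^2\|p^t\|^2\big].$$

The hypotheses give $\alpha\mu\le\theta/2$ and $2\alpha^2\kappa^2\le\tau^2$, so (11) yields

$$\mathbb E[G^{t+1}-\omega G^t]\le-\tfrac\theta2\,\mathbb E\big[G^t-\tau^2\|p^t\|^2\big].$$

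Add $K\alpha/\theta$ times this inequality to the previous one. The right sides cancel, leaving $\mathbb E[\Psi^{t+1}]\le\omega\,\mathbb E[\Psi^t]$. The claim follows by induction. ■
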